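# Sketching Gaussian Mixtures with Unknown Covariances in High Dimensions with Applications to Compressive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive learning replaces a dataset by one short vector of random feature averages and fits a model to that vector alone. A principal application is the estimation of Gaussian mixtures with unknown covariances, where experiments indicate that the sketch need only be proportional in length to the number of parameters. However, existing guarantees either assume a known covariance and separated means, or contain an error that does not vanish with the sample size. We remove these restrictions. For mixtures of $k$ Gaussians in $\mathbb R^d$ with $P$ parameters in a bounded range, we show that $O(P\log 2k)$ random Fourier moments determine every mixture, with an inverse that is Lipschitz in total variation. No separation or minimum weight is assumed. The sketch size is optimal up to the factor $\log 2k$. For fixed $k$ and parameter range the Lipschitz constant is $d^{O(k)}$, and every sketch with bounded features has constant $d^{\Omega(k)}$. We also bound the Gaussian width of the unit secants of the model, which gives a nearly isometric sketch of the same size for a kernel distance. The main tool is a linear bound on the total variation between two mixtures in terms of their first $4k-2$ moments.

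## 1 Introduction

Sketching allows a mixture model to be fitted to data that are too large to store or revisit [1, 2, 3]. One fixes a feature map $\Phi$ before seeing the samples $x_1,\dots,x_n$, and keeps only
$$y=\frac1n\sum_{i=1}^n\Phi(x_i).$$
This vector can be computed in one pass and merged across machines. Learning then becomes an inverse problem: find a mixture $\pi$ for which $\int\Phi\,d\pi$ is close to $y$.

Keriven, Bourrier, Gribonval and Pérez [1] developed this method for mixtures of $k$ Gaussians in $\mathbb R^d$ with unknown diagonal covariances. They observed that on the order of $kd$ random Fourier features suffice. Their guarantee for mixtures, however, has an additive error that vanishes only as the sketch size grows. Later work removed this error for a known covariance and separated means, using on the order of $k^2d$ features up to logarithms [3, 4]. This left open whether mixtures with unknown covariances can be stably recovered from a sketch whose size is comparable to their number of parameters.

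The difficulty is cancellation. When components approach each other, the difference of two mixtures can be far smaller than its individual terms. Unknown covariances make this worse, since by the heat equation a change of covariance can cancel a splitting of means. A stable sketch must detect all such differences in proportion to their size. In this paper we show that random Fourier features do so, for spherical, diagonal and full covariances alike.

## 2 Main Results

We first fix notation. Let $R\ge1$, and let $\mathcal V$ be a linear space of symmetric $d\times d$ matrices that contains $I$. A Gaussian $N(\mu,\Sigma)$ is *admissible* if $\|\mu\|\le R$, $\Sigma\in\mathcal V$ and $I\preceq\Sigma\preceq R^2I$. Let $\mathcal G$ be the set of mixtures of at most $k$ admissible Gaussians, and put
$$P=k(1+d+\dim\mathcal V),\qquad K=2k,\qquad q=2K-2=4k-2.$$
The letters $C,c$ denote positive universal constants. The letter $\Gamma$ denotes a quantity of the form $\exp(CK^C)$. All three may change from line to line.

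For a finite signed measure $f$, let $\|f\|_1$ be its total variation norm and $\hat f(\omega)=\int e^{i\omega\cdot x}df(x)$. Its *sketch* under a feature map $\Phi$ is $\mathcal Af=\int\Phi\,df$. A *random frequency* is $\omega=tu/R$, where $u$ is uniform on the unit sphere and $t$ is independent and uniform on $[0,1]$. The associated kernel and kernel norm (the maximum mean discrepancy) are
$$\kappa(x,x')=\mathbb E\cos\big(\omega\cdot(x-x')\big),\qquad \|f\|_\kappa^2=\mathbb E|\hat f(\omega)|^2 .$$
Finally, we measure the moments of $f$ by
$$M(f)=\max_{\|u\|=1}\Big(\sum_{l=0}^{q}\Big(\int (u\cdot x/R)^l\,df(x)\Big)^2\Big)^{1/2}.$$

**Contributions and Related Work:** The framework of [2] derives learning guarantees from a lower bound on $\|\mathcal A(\pi-\pi')\|$ that is linear in a distance between $\pi$ and $\pi'$. For Gaussian mixtures, [3, 4] prove such bounds by splitting $\pi-\pi'$ into nearly orthogonal dipoles, using separated means and a known covariance. We prove such bounds on all of $\mathcal G$, with a sketch size that is nearly linear in $k$ and independent of $R$.

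Our proof compares mixtures through their moments. Kalai, Moitra and Valiant [5, 6] showed that $4k-2$ moments identify a univariate mixture, by integrating against a polynomial with the same sign changes as the difference of densities. We use that device too. Their stability bounds, like the multivariate bounds of [7], are of Hölder type, and so do not control normalized differences. Liu and Moitra [8] obtained a comparison that is linear up to logarithms under regularity assumptions on the mixtures. Doss, Wu, Yang and Zhou [9] obtained a linear comparison for a known common covariance. As in [8, 9], we use Hermite expansions for nearby components.

To handle cancellation we prove an inequality of Turán–Nazarov type [10] for quadratic exponents. It uses the classical factorization of a differential operator by Wronskians; see [11] for the use of Wronskians in counting zeros. The passage to random frequencies follows the small-ball method [12], and the lower bound uses the hidden-direction construction of [13]. The factorization of Lipschitz maps through a linear embedding in Section 3 is the argument of [14].

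Our main technical theorem is proved in Appendix B.

**Theorem 1.** *Every real linear combination $f$ of at most $2k$ admissible Gaussians satisfies*
$$\|f\|_1\le\Gamma\,(d^{5/2}R^2)^{q}\,M(f).$$

*Remark 1.* The coefficients of $f$ are unrestricted, and its components may be arbitrarily close. The theorem therefore applies to $(\pi-\pi')/\|\pi-\pi'\|_1$ for all distinct $\pi,\pi'\in\mathcal G$.

### 2.1 Unit secants and Gaussian width

The Gaussian width of $U\subset\mathbb R^D$ is $w(U)=\mathbb E\sup_{x\in U}\langle g,x\rangle$. Here and below, $g$ is a standard Gaussian vector. For a subset of a Hilbert space, we take the supremum over finite subsets. Width controls the dimension of a Johnson–Lindenstrauss embedding.

**Proposition 1** ([15, Chapter 9]; see also [14, Proposition 5]). *Let $U$ be a set of unit vectors in $\mathbb R^D$, let $\rho,\beta\in(0,1)$, and let $A\in\mathbb R^{m\times D}$ have independent $N(0,1/m)$ entries. If $m\ge C\rho^{-2}(w(U)^2+\log(2/\beta))$, then with probability at least $1-\beta$ we have $|\|Ax\|-1|\le\rho$ for all $x\in U$.*

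The next bound is proved in Appendix D. We regard the square-integrable complex functions of $\omega$ as a real Hilbert space.

**Proposition 2.** *The set of unit secants*
$$U_{\mathcal G}=\{\hat f/\|f\|_\kappa:\ f=\pi-\pi'\ne0,\ \ \pi,\pi'\in\mathcal G\}$$
*satisfies $w(U_{\mathcal G})^2\le CP\log 2k$.*

### 2.2 Known results on zeros, polynomials and VC dimension

**Proposition 3** ([5]). *A nonzero real linear combination of $K$ univariate Gaussian densities with distinct variances has at most $2K-2$ real zeros.*

Sign changes persist under small perturbations. Hence there are at most $2K-2$ sign changes even when variances coincide.

**Proposition 4** ([16]). *If $p$ is a nonzero real polynomial of degree at most $l$, where $l\ge1$, then for all $\alpha>0$,*
$$\mathbb P\{|p(g)|\le\alpha(\mathbb Ep(g)^2)^{1/2}\}\le Cl\alpha^{1/l}.$$

**Proposition 5** ([17], [15, Chapter 8], [18]). *Consider a family of sets indexed by $N$ real parameters. Suppose that membership of each fixed point is given by at most two polynomial inequalities of degree at most $D$ in the parameters. Then its VC dimension is at most $V=CN\log 2D$. Consequently, for any probability measure:*

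*(a) With probability at least $1-\beta$, a sample of size $m\ge C(V+\log(2/\beta))$ estimates the measures of all the sets to within $1/8$.*

*(b) A subfamily whose pairwise symmetric differences have measure at least $\epsilon\in(0,1)$ has at most $(C/\epsilon)^V$ members.*

### 2.3 Our sketching results

The following theorem answers the question in the introduction. See Appendix C for its proof.

**Theorem 2.** *Let $\omega_1,\dots,\omega_m$ be independent random frequencies, and let $\Phi(x)=m^{-1/2}(e^{i\omega_j\cdot x})_{j\le m}$. Suppose that*
$$m\ge C\big(P\log 2k+\log(2/\beta)\big).$$
*Then, with probability at least $1-\beta$, all $\pi,\pi'\in\mathcal G$ satisfy*
$$\|\mathcal A\pi-\mathcal A\pi'\|\le\|\pi-\pi'\|_1\le\Lambda\|\mathcal A\pi-\mathcal A\pi'\|,\qquad \Lambda=\Gamma\,(d^3R^2)^{4k-2}.$$

*Remark 2.* The sketch size is $O(kd\log2k)$ for unknown spherical or diagonal covariances, and $O(kd^2\log 2k)$ for full covariances.

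In the kernel norm, a different choice of features gives distortion close to one. See Appendix D for the proof.

**Theorem 3.** *Let $Z_1,\dots,Z_m$ be independent centered Gaussian fields with covariance $\kappa$, and let $\Phi=m^{-1/2}(Z_1,\dots,Z_m)$. Let $\rho\in(0,1)$ and $m\ge C\rho^{-2}(P\log2k+\log(2/\beta))$. Then, with probability at least $1-\beta$, all $\pi,\pi'\in\mathcal G$ satisfy*
$$(1-\rho)\|\pi-\pi'\|_\kappa\le\|\mathcal A\pi-\mathcal A\pi'\|\le(1+\rho)\|\pi-\pi'\|_\kappa .$$

Neither the size nor the power of $d$ in Theorem 2 can be substantially improved. See Appendix E for the proof.

**Theorem 4.** *Let $\Phi:\mathbb R^d\to\mathbb R^m$ be measurable with $\|\Phi(x)\|\le1$ for all $x$. Suppose that $\|\pi-\pi'\|_1\le\Lambda\|\mathcal A\pi-\mathcal A\pi'\|$ on $\mathcal G$. Then*
$$\Lambda\ge\Big(\frac{d}{81(2k-1)}\Big)^{(2k-1)/4}.$$
*If $R>1$, then also $m\ge P-1$.*

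## 3 Applications to Compressive Learning

Let $\pi_*$ be any distribution on $\mathbb R^d$. Let $\pi_n$ be the empirical measure of $n$ independent samples from it, drawn independently of $\Phi$. The usual decoder is
$$\widetilde\pi\in\arg\min_{\pi\in\mathcal G}\|\mathcal A\pi-\mathcal A\pi_n\|.$$
The three propositions below are proved in Appendix F.

**Density estimation:** With a sketch of fixed size, the decoder converges at the parametric rate when $\pi_*\in\mathcal G$, and it is stable under misspecification.

**Proposition 6.** *On the event of Theorem 2, with the expectation taken over the samples,*
$$\mathbb E\|\widetilde\pi-\pi_*\|_1\le(1+2\Lambda)\min_{\pi\in\mathcal G}\|\pi-\pi_*\|_1+\frac{2\Lambda}{\sqrt n}.$$

**Estimation in the kernel norm:** Here the constants are absolute.

**Proposition 7.** *For the sketch of Theorem 3 with $\rho=1/3$, with probability at least $1-2\beta$,*
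$$\|\widetilde\pi-\pi_*\|_\kappa\le5\min_{\pi\in\mathcal G}\|\pi-\pi_*\|_\kappa+4\|\pi_n-\pi_*\|_\kappa .$$
*Moreover, $\mathbb E\|\pi_n-\pi_*\|_\kappa\le n^{-1/2}$.*

**Tasks chosen after sketching:** The risk of a predictor under a loss bounded by one is a $1$-Lipschitz function of $\pi$ in total variation. So is the best risk in any class of predictors. One sketch serves all such tasks.

**Proposition 8.** *On the event of Theorem 2, every $1$-Lipschitz map $\psi:(\mathcal G,\|\cdot\|_1)\to\mathbb R^p$ has the form $\psi(\pi)=G(\mathcal A\pi)$ for a $\Lambda$-Lipschitz map $G:\mathbb C^m\to\mathbb R^p$.*

## 4 Conclusions, Limitations, and Discussion

Unknown covariances and overlapping components do not prevent compressive learning of Gaussian mixtures. The required sketch size is the number of parameters, up to a factor $\log 2k$. Their cost appears in the stability constant for total variation, whose power of $d$ grows linearly with $k$ for the best bounded features.

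Our results concern the information in the sketch, and we do not give an efficient algorithm for the decoder. The factor $\Gamma$ has not been optimized, and the exponents of $d$ in Theorems 2 and 4 differ by a constant factor. For separated mixtures with known covariance, the bounds of [3] can therefore have much better stability constants than Theorem 2. We also do not know whether the factor $\log 2k$ is needed.

## Appendix A. Exponential sums in one variable

The estimates in this appendix do not depend on the coefficients of the sums. Given $h>0$, write $N_F(z)=\max_{|w-z|\le h}|F(w)|$.

**Lemma 1.** *Let $F$ be a linear combination of at most $K$ functions $e^{\varphi_j}$, where each $\varphi_j$ is a polynomial of degree at most two. Let $z(\tau)=z_0+\tau(z_1-z_0)$ for $\tau\in[0,1]$, and suppose that all $|\varphi_j'|\le1/h$ within distance $2h$ of this segment. Put*
$$\Psi(\tau)=\int_0^\tau\max_j\frac{d}{ds}\operatorname{Re}\varphi_j(z(s))\,ds .$$
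*Then*
$$N_F(z_1)\le\big(K+|z_1-z_0|/h\big)^{CK^3}e^{\Psi(1)}N_F(z_0).$$

*Proof.* The case $z_0=z_1$ is trivial. Otherwise, after an affine change of variable, $h=1$, $z_0=0$ and $z_1=\ell>0$. We may assume that the functions $e^{\varphi_1},\dots,e^{\varphi_{K'}}$ are linearly independent, since discarding some can only decrease $\Psi$.

The Wronskian of the first $j$ functions is $W_j=Q_je^{\varphi_1+\dots+\varphi_j}$, where $Q_j$ is a nonzero polynomial of degree at most $K^2/2$. Put $W_0=Q_0=1$ and
$$v_j=\frac{W_j}{W_{j-1}}=e^{\varphi_j}\frac{Q_j}{Q_{j-1}},\qquad y_j=\frac{W(e^{\varphi_1},\dots,e^{\varphi_j},F)}{W_j}.$$
Then $y_0=F$, $y_{K'}=0$, and
$$y_j=y_{j-1}'-\frac{v_j'}{v_j}\,y_{j-1}.\tag{1}$$
Indeed, both sides apply to $F$ a monic differential operator of order $j$ that annihilates $e^{\varphi_1},\dots,e^{\varphi_j}$, and such an operator is unique.

The $Q_j$ have at most $K^3$ roots in total. Let $\delta=1/(10K^3)$. Choose $\sigma\in[0,1/2]$ so that the line $\operatorname{Im}z=\sigma$ and the circle $|z-\ell|=1+\sigma$ are at distance at least $\delta$ from every root. This is possible because each root excludes a set of $\sigma$ of measure at most $4\delta$.

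Consider the path that starts at $i\sigma$, follows the line to its right-hand intersection with the circle, and then goes once around the circle. Its length is at most $\ell+11$. Along the path, let $\tau(w)=\operatorname{Re}w/\ell$ until this reaches $1$, and $\tau(w)=1$ afterwards. Then $\tau$ is nondecreasing and $|w-z(\tau(w))|\le3/2$. The distances from a root to any two points of the path have ratio at most $1+(\ell+11)/\delta$. Thus, whenever $w$ precedes $z$,
$$|v_j(z)/v_j(w)|\le B\,e^{\Psi(\tau(z))-\Psi(\tau(w))},\qquad B=(K+\ell)^{CK^2}.$$

The disc $|w-i\sigma|\le\delta/2$ lies in the unit disc, and on it $|v_j'/v_j|\le1+2K^2/\delta$. Apply (1) and Cauchy's estimate on concentric discs whose radii decrease by $\delta/(2K)$. This gives $|y_j(i\sigma)|\le K^{CK}N_F(0)$ for all $j$.

Integrating (1) along the path,
$$y_{j-1}(z)=\frac{v_j(z)}{v_j(i\sigma)}y_{j-1}(i\sigma)+\int_{i\sigma}^z\frac{v_j(z)}{v_j(w)}y_j(w)\,dw .$$
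If $Y_j$ is the maximum of $|y_j|e^{-\Psi(\tau)}$ along the path, then
$$Y_{j-1}\le BK^{CK}N_F(0)+B(\ell+11)Y_j .$$
Since $Y_{K'}=0$, we obtain $Y_0\le(K+\ell)^{CK^3}N_F(0)$. On the circle $\tau=1$, so the maximum principle finishes the proof. ∎

Call $F=\sum_ja_je^{\varphi_j}$ a *standard sum* if it has at most $K$ terms and
$$\varphi_j(z)=b_jz+s_jz^2/2,\qquad a_j\in\mathbb R,\quad b_j,s_j\in[-1,1].$$
Write
$$\|F\|=\max_{|z|\le1}|F(z)|,\qquad [F]=\Big(\sum_{l=0}^qF^{(l)}(0)^2\Big)^{1/2}.$$

For $T\ge1$, Lemma 1 applies to a standard sum with $h=1/(T+2)$ and any $|z_0|,|z_1|\le T$. It gives
$$N_F(z_1)\le(KT)^{CK^3}e^{2T(T+1)}N_F(z_0).\tag{2}$$
Now take $z_0=0$, $z_1=z$ and $T=\max(1,|z|)$. Then $\Psi(1)\le|z|+|z|^2/2$ and $(KT)^{CK^3}e^{|z|}\le\Gamma e^{|z|^2/2}$. Therefore
$$|F(z)|\le\Gamma e^{|z|^2}\|F\|\qquad(z\in\mathbb C).\tag{3}$$
Cauchy's estimate on the circle of radius $\sqrt{l/2}$ yields
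$$|F^{(l)}(0)|/l!\le\Gamma(2e/l)^{l/2}\|F\|\qquad(l\ge1).\tag{4}$$

**Lemma 2.** *Every standard sum satisfies $\Gamma^{-1}[F]\le\|F\|\le\Gamma[F]$.*

*Proof.* The first inequality is Cauchy's estimate. For the second, assume $\|F\|=1$. Let $f$ be the density of $\sum_ja_jN(b_j,s_j+4)$, so that
$$G(z):=e^{2z^2}F(z)=\int e^{zx}f(x)\,dx .$$
By (3), $|G(a+iy)|\le\Gamma e^{3a^2-y^2}$. Fourier inversion gives $|f(x)|e^{ax}\le\Gamma e^{3a^2}$, and the choice $a=x/6$ gives
$$|f(x)|\le\Gamma e^{-x^2/12}.$$
Also $\int|f(x)|e^{|x|}dx\ge\|G\|\ge e^{-2}$. It follows that $\int_{-X}^X|f|\ge1/\Gamma$ for some $X\le CK^C$.

By Proposition 3, $f$ changes sign at no more than $q$ points $x_i$. Put
$$p(x)=\prod_i\frac{x-x_i}{1+|x_i|}.$$
Then $fp$ has constant sign, and the absolute values of the coefficients of $p$ sum to at most one.

Since $|f|\le\Gamma$, we can choose $\epsilon=1/\Gamma$ so that deleting the $\epsilon$-neighborhoods of the $x_i$ removes at most half of $\int_{-X}^X|f|$. On the rest of $[-X,X]$ we have $|p|\ge(\epsilon/(X+2))^q$. Hence $|\int fp|\ge1/\Gamma$. Some moment $\int x^lf=G^{(l)}(0)$ with $l\le q$ therefore has absolute value at least $1/\Gamma$. By Leibniz's rule, $[F]\ge1/\Gamma$. ∎

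The next lemma limits cancellation between groups of terms. Define the distance between terms $i$ and $j$ as $\max(|b_i-b_j|,|s_i-s_j|^{1/2})$. It satisfies the triangle inequality. For a set $J$ of indices, let $F_J=\sum_{j\in J}a_je^{\varphi_j}$.

**Lemma 3.** *Let $F$ be a standard sum and $\eta\in(0,1]$. If every term in $J$ is at distance at least $\eta$ from every term outside $J$, then $\|F_J\|\le\Gamma\eta^{-q}\|F\|$.*

*Proof.* **Step 1: the case $\eta\ge1/K$.** Let $\gamma=1/(8K^4)$ and $T=C_0K^{12}$, where $C_0$ is a large constant. For $i\in J$ and $j\notin J$, consider the interval
$$\{t\in[0,T]:|\varphi_i'(t)-\varphi_j'(t)|<\gamma\}.$$
Its length is at most $T/(2K^2)$. This is immediate if $|s_i-s_j|\ge K^{-2}$. Otherwise $|b_i-b_j|\ge1/K$, so the interval is empty unless $|s_i-s_j|\ge1/(2KT)$, and then its length is at most $4\gamma KT$.

There are at most $K^2/4$ such pairs. Hence some interval $E\subset[0,T]$ of length at least $T/(2K^2)$ avoids all these intervals.

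At one point of $E$, sort the indices by the slopes $\varphi_j'$. Divide the list into maximal runs that lie entirely inside or entirely outside $J$. Slope differences between consecutive runs cannot change sign on $E$. So, throughout $E$, every slope in a later run exceeds every slope in an earlier run by at least $\gamma$.

Let $F_1,F_2,\dots$ be the nonzero sums over the runs, in order. Put $n_a(t)=\log N_{F_a}(t)$, with $h=1/(T+2)$. For $t<t'$ in $E$ and $a<a'$, apply Lemma 1 to $F_a$ from $t$ to $t'$, and to $F_{a'}$ from $t'$ to $t$. This gives
$$(n_{a'}-n_a)(t')-(n_{a'}-n_a)(t)\ge\gamma(t'-t)-CK^3\log(KT).$$
The set of $t\in E$ where $|n_{a'}-n_a|\le\log2K$ thus has diameter at most $CK^7\log(KT)$. For large $C_0$, these at most $K^2$ sets do not cover $E$.

At an uncovered point $t$, the largest $N_{F_a}(t)$ exceeds each of the others by a factor $2K$. Therefore $N_F(t)\ge\frac12\max_aN_{F_a}(t)$. By (2),
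$$\|F_a\|\le\Gamma N_{F_a}(t)\le\Gamma N_F(t)\le\Gamma\|F\|.$$
Summing over the runs in $J$ gives $\|F_J\|\le\Gamma\|F\|$.

**Step 2: general $\eta$.** We prove by induction on the number $K'$ of terms that $\|F_J\|\le\Gamma_0^{K'}\eta^{-q}\|F\|$, for a fixed $\Gamma_0=\exp(CK^C)$. This is trivial if $J$ or its complement is empty.

Otherwise, let $r\in[\eta,2]$ be the diameter of the set of terms, and put
$$G(z)=e^{-\varphi_1(z/r)}F(z/r).$$
This is a standard sum in which all distances have been divided by $r$. Lemma 2 and Cauchy's estimate give $\|G\|\le\Gamma[G]\le\Gamma r^{-q}\|F\|$.

The terms of $G$ have diameter one. They can therefore be split into two nonempty sets $S,S'$ at distance at least $1/K$. Step 1 gives $\|G_S\|+\|G_{S'}\|\le\Gamma\|G\|$. Applying the induction hypothesis to $G_S$ and $G_{S'}$,
$$\|G_J\|\le\Gamma_0^{K'-1}(\eta/r)^{-q}\big(\|G_S\|+\|G_{S'}\|\big)\le\Gamma\,\Gamma_0^{K'-1}\eta^{-q}\|F\|.$$
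Finally, $F_J(z)=e^{\varphi_1(z)}G_J(rz)$, so $\|F_J\|\le\Gamma\|G_J\|$ by (3). None of the factors $\Gamma$ depends on $\Gamma_0$, so a large enough $\Gamma_0$ closes the induction. The quantity $\Gamma_0^K$ is again of the form $\Gamma$. ∎

Let $T_LF$ denote the Taylor polynomial of $F$ of degree $L$ at zero.

**Lemma 4.** *There are an integer $L$ with $q\le L\le CK^C$ and a number $\theta\ge1/\Gamma$, both depending only on $K$, such that every standard sum satisfies:*

*(a) $\|F-T_{L'}F\|\le2^{L-L'}\theta[F]$ for all $L'\ge L$.*

*(b) $|T_LF(it)|\ge2\theta[F]$ for $t$ in a subset of $[0,1]$ of measure at least $1/2$.*

*Proof.* By Lemma 2 and (4), there is a fixed $\Gamma_1=\exp(CK^C)$ such that $\|F\|\ge[F]/\Gamma_1$ and
$$\|F-T_{L'}F\|\le\Gamma_1(6/L')^{L'/2}[F]\qquad(L'\ge24).$$

A polynomial $p(z)=a\prod_\zeta(z-\zeta)$ of degree at most $L$ has $\|p\|\le|a|\prod_\zeta(1+|\zeta|)$. Each function $\log\frac{1+|\zeta|}{|it-\zeta|}$ is nonnegative on $[0,1]$, and its integral is bounded by a universal constant. By Markov's inequality, there is a universal $C_1$ such that $|p(it)|\ge e^{-C_1L}\|p\|$ on a set of measure at least $1/2$.

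Set $\theta=e^{-C_1L}/(4\Gamma_1)$. Choose $L$ with $\max(q,24)\le L\le CK^C$ so that $\Gamma_1(6/L)^{L/2}\le\theta$. Then (a) holds. It implies $\|T_LF\|\ge[F]/(2\Gamma_1)$, and (b) follows by taking $p=T_LF$. ∎

## Appendix B. Proof of Theorem 1

For a unit vector $u$, put
$$F_u(z)=\int e^{z\,u\cdot x/R}df(x).$$
This is a standard sum with $b_j=u\cdot\mu_j/R$ and $s_j=u^T\Sigma_ju/R^2$. By definition, $M(f)=\max_u[F_u]$.

For a real homogeneous polynomial $p=\sum_{|\alpha|=l}c_\alpha x^\alpha$, let $\|p\|_*^2=\sum\alpha!\,c_\alpha^2$. Then
$$\max_{\|u\|=1}p(u)^2\le\|p\|_*^2\le\mathbb Ep(g)^2\le(d+2l)^l\max_{\|u\|=1}p(u)^2.\tag{5}$$
The first inequality is Cauchy–Schwarz. The second holds because $\|p\|_*$ is the norm of the projection of $p$ onto the Hermite polynomials of degree $l$. The third follows from $\mathbb E\|g\|^{2l}\le(d+2l)^l$.

Write a uniform unit vector as $u=g/\|g\|$. Combine (5), Proposition 4, and Markov's inequality for $\|g\|^2$. For $l\ge1$, with probability at least $1-\beta$,
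$$|p(u)|\ge\Big(\frac{c\beta^2}{l\sqrt d}\Big)^l\max_{\|u'\|=1}|p(u')|.\tag{6}$$
Each $F_u^{(l)}(0)$ is a homogeneous polynomial of degree $l$ in $u$. Apply (6) to the one with the largest maximum among $l\le q$, the case $l=0$ being trivial. We get
$$\mathbb P\big\{[F_u]\ge M(f)/(\Gamma d^{q/2})\big\}\ge3/4.\tag{7}$$

**Step 1: reduction to one cluster.** Let $\epsilon=1/(100Kd)$. Join components $i$ and $j$ of $f$ when
$$\max(\|\mu_i-\mu_j\|,\|\Sigma_i-\Sigma_j\|_{\rm op})<\epsilon .$$
Let $J$ be a connected component of this graph, and let $f_J$ be the corresponding part of $f$.

For each $i\in J$ and $j\notin J$, one of the polynomials $u\cdot(\mu_i-\mu_j)$ and $u^T(\Sigma_i-\Sigma_j)u$ has maximum modulus at least $\epsilon$ on the sphere. Apply (6) to it with $\beta=1/(4K^2)$. With probability at least $3/4$, all these pairs of terms of $F_u$ are at distance at least
$$\eta=c/(K^5d^{3/2}R).$$
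Choose $u$ for which this event holds together with the event in (7) for $f_J$. By Lemmas 2 and 3,
$$M(f_J)\le\Gamma d^{q/2}[(F_u)_J]\le\Gamma d^{q/2}\eta^{-q}[F_u]\le\Gamma(d^2R)^qM(f).\tag{8}$$

**Step 2: a bound for one cluster.** Fix a component $N(\mu_0,\Sigma_0)$ in $J$, and change variables by $x=\mu_0+\Sigma_0^{1/2}y$. Then $f_J$ becomes $\sum_{j\in J}a_jN(\nu_j,I+\Delta_j)$. Since $\Sigma_0\succeq I$,
$$\|\nu_j\|,\ \|\Delta_j\|_{\rm op}\le K\epsilon=1/(100d).$$
Let $D$ be the density of this measure relative to $N(0,I)$. It is square integrable because $I+\Delta_j\prec2I$. The generating function of its Hermite coefficients is
$$H(z)=\mathbb E\big[D(g)e^{z\cdot g-z\cdot z/2}\big]=\sum_{j\in J}a_je^{\nu_j\cdot z+z^T\Delta_jz/2}.$$
Let $H_l$ be the homogeneous part of $H$ of degree $l$. Parseval's identity gives
$$\|f_J\|_1^2\le\mathbb ED(g)^2=\sum_{l\ge0}\|H_l\|_*^2.\tag{9}$$

With $w=\Sigma_0^{-1/2}z$, we also have
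$$H(z)=e^{-\mu_0\cdot w-w^T\Sigma_0w/2}\int e^{w\cdot x}df_J(x).$$
Suppose $z=\tau u$, with $u$ a real unit vector and $\tau$ complex, $|\tau|\le1/R$. Then $w=\tau'u'/R$ for a real unit vector $u'$ and some $|\tau'|\le1$. Lemma 2 therefore gives $|H(\tau u)|\le\Gamma M(f_J)$.

The function $E_u(z)=H(10\sqrt d\,zu)$ of one complex variable is a standard sum. By Cauchy's estimate and Lemma 2,
$$\|E_u\|\le\Gamma[E_u]\le B:=\Gamma(\sqrt dR)^qM(f_J).$$
By (4), for $l\ge1$,
$$H_l(u)^2\le\Gamma B^2\Big(\frac{2e}{100\,dl}\Big)^l .$$
Since $d+2l\le3dl$, inequality (5) gives $\|H_l\|_*^2\le\Gamma B^22^{-l}$. This also holds for $l=0$. Thus (9) yields
$$\|f_J\|_1\le\Gamma(\sqrt dR)^qM(f_J).$$
Combining this with (8) and summing over at most $K$ clusters proves the theorem. ∎

## Appendix C. Proof of Theorem 2

The first inequality holds because $\|\Phi(x)\|=1$. For the second, take $L$ and $\theta$ from Lemma 4. For $f=\pi-\pi'$ and $a\ge0$, define
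$$S_{f,a}=\big\{(u,t):\ [F_u]^2\ge a^2,\ \ |T_LF_u(it)|^2\ge4\theta^2[F_u]^2\big\}.$$
The Taylor coefficient of $F_u$ of order $l$ is a polynomial of degree at most $l+1$ in the $2P$ weights, mean coordinates and covariance coordinates. For fixed $(u,t)$, membership in $S_{f,a}$ is therefore given by two polynomial inequalities of degree at most $2L+2$ in $2P+1$ parameters.

By Proposition 5, this family has VC dimension at most $CP\log K$. With probability at least $1-\beta$, every member of measure at least $3/8$ then contains at least $m/4$ of the sampled pairs $(u_j,t_j)$. Assume this event holds.

Given $f$, take $a=M(f)/(\Gamma d^{q/2})$ as in (7). By (7) and Lemma 4(b), the set $S_{f,a}$ has measure at least $3/8$. At each of its points, Lemma 4(a) gives
$$|\hat f(tu/R)|=|F_u(it)|\ge\theta[F_u]\ge\theta a .$$
Hence $\|\mathcal Af\|\ge\theta a/2$, which means $M(f)\le\Gamma d^{q/2}\|\mathcal Af\|$. Theorem 1 now gives
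$$\|f\|_1\le\Gamma(d^3R^2)^q\|\mathcal Af\|.\qquad∎$$

## Appendix D. Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* Let $\epsilon\in(0,1]$ and $L'=L+\lceil\log_2(12/\epsilon)\rceil$. For $f=\pi-\pi'\ne0$, let $p_f$ be the Taylor polynomial of $\hat f$ of degree $L'$, so that $p_f(tu/R)=T_{L'}F_u(it)$.

For every $u$, Lemma 4 gives
$$\int_0^1|F_u(it)|^2dt\ge\tfrac12\theta^2[F_u]^2,\qquad \|F_u-T_{L'}F_u\|\le\tfrac{\epsilon}{12}\theta[F_u].$$
Averaging over $u$, we obtain $\|p_f-\hat f\|_{L^2}\le\frac\epsilon8\|\hat f\|_{L^2}$. After normalization, $p_f$ and $\hat f$ are therefore within $\epsilon/4$ of each other.

The $p_f$ lie in a finite-dimensional subspace. Their coordinates in an orthonormal basis are polynomials of degree at most $L'+1$ in $2P$ parameters. By Proposition 5, the half-spaces $\{\xi:\langle\xi,p_f\rangle\ge0\}$ of this subspace have VC dimension at most $CP\log L'$.

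Under the standard Gaussian measure, the symmetric difference of two such half-spaces has measure equal to the angle between their normals divided by $\pi$. This is at least a quarter of the distance between their unit normals. An $\epsilon$-separated subset of $U_{\mathcal G}$ thus gives half-spaces whose symmetric differences have measure at least $\epsilon/8$. By Proposition 5(b), the covering numbers of $U_{\mathcal G}$ satisfy
$$\log\mathcal N(U_{\mathcal G},\epsilon)\le CP\log L'\,\log(2/\epsilon)\le CP\log K\,\log^2(2/\epsilon).$$
Dudley's inequality [15, Chapter 8] now gives
$$w(U_{\mathcal G})\le C\int_0^1\sqrt{\log\mathcal N(U_{\mathcal G},\epsilon)}\,d\epsilon\le C\sqrt{P\log K}.\qquad∎$$

*Proof of Theorem 3.* Since $\kappa$ is smooth, we may take the fields to be continuous. For every finite signed measure $f$, the variable $\int Z_j\,df$ is centered Gaussian with variance $\|f\|_\kappa^2$, and it is linear in $f$. On any finite-dimensional space of measures, in coordinates orthonormal for $\|\cdot\|_\kappa$, the map $\mathcal A$ is thus a matrix with independent $N(0,1/m)$ entries.

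Propositions 1 and 2 give the conclusion on each finite subset of $\mathcal G$ with probability at least $1-\beta$. By taking increasing finite subsets, the same holds for a countable dense set of parameters.

All admissible densities are bounded by one integrable function $\phi$, and $\int|Z_j|\phi<\infty$ almost surely. By dominated convergence, $\mathcal A\pi$ is almost surely continuous in the parameters. The kernel norm is continuous too, so the inequalities extend to all of $\mathcal G$. ∎

## Appendix E. Proof of Theorem 4

Let $r=2k-1$. For a unit vector $u$ and small $h>0$, the measure
$$2^{1-r}\sum_{j=0}^r(-1)^{r-j}\binom rjN(jhu,I)$$
is a difference of two members of $\mathcal G$. After rescaling, it converges in $\|\cdot\|_1$ as $h\to0$ to the measure with density $h_r(u\cdot x)$ relative to $N(0,I)$. Here $h_r$ is the Hermite polynomial of degree $r$ with unit $L^2$ norm. The hypothesis therefore implies
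$$\mathbb E|h_r(u\cdot g)|\le\Lambda\,\big\|\mathbb E[\Phi(g)h_r(u\cdot g)]\big\|\qquad\text{for every }u.\tag{10}$$
Gaussian hypercontractivity gives $\|h_r\|_{L^4}\le3^{r/2}$. By Hölder's inequality, the left side of (10) is at least $\|h_r\|_{L^4}^{-2}\ge3^{-r}$.

Define an operator from Gaussian $L^2$ to $L^2$ of the sphere by $B\phi(u)=\mathbb E[\phi(g)h_r(u\cdot g)]$. The operator $BB^*$ has kernel $(u\cdot u')^r$. By the Schur test,
$$\|B\|^2\le\mathbb E_{u'}|u\cdot u'|^r\le\Big(\frac{(2r-1)!!}{d^r}\Big)^{1/2}\le(r/d)^{r/2}.$$
Summing over the coordinates of $\Phi$ gives
$$\mathbb E_u\big\|\mathbb E[\Phi(g)h_r(u\cdot g)]\big\|^2\le(r/d)^{r/2}.$$
Together with (10), this yields $\Lambda\ge3^{-r}(d/r)^{r/4}=(d/(81r))^{r/4}$.

Now let $R>1$. Choose a mixture with positive weights and distinct components whose parameters are interior to the admissible range. Finite Gaussian mixtures are identifiable up to the order of their components. A small neighborhood of this parameter, which is an open subset of $\mathbb R^{P-1}$, therefore maps injectively into $\mathcal G$. Composing with $\mathcal A$ gives a continuous injection into $\mathbb R^m$. By invariance of domain, $m\ge P-1$. ∎

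## Appendix F. Proofs of Propositions 6, 7 and 8

For every $\pi\in\mathcal G$, the definition of $\widetilde\pi$ gives
$$\|\mathcal A(\widetilde\pi-\pi)\|\le2\|\mathcal A(\pi-\pi_n)\|.\tag{11}$$

*Proposition 6.* By (11) and Theorem 2,
$$\|\widetilde\pi-\pi\|_1\le2\Lambda\big(\|\pi-\pi_*\|_1+\|\mathcal A(\pi_n-\pi_*)\|\big).$$
Since $\|\Phi(x)\|=1$, we have $\mathbb E\|\mathcal A(\pi_n-\pi_*)\|^2\le1/n$. The triangle inequality completes the proof. ∎

*Proposition 7.* Let $\pi$ minimize $\|\pi-\pi_*\|_\kappa$ over $\mathcal G$. The measure $\pi-\pi_n$ is independent of $\Phi$. Proposition 1, applied to a single vector, gives $\|\mathcal A(\pi-\pi_n)\|\le\frac43\|\pi-\pi_n\|_\kappa$ with probability at least $1-\beta$. By (11) and Theorem 3, $\|\widetilde\pi-\pi\|_\kappa\le4\|\pi-\pi_n\|_\kappa$. The triangle inequality gives the first claim. The second follows from $\mathbb E\|\pi_n-\pi_*\|_\kappa^2\le1/n$, which holds because $\kappa(x,x)=1$. ∎

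*Proposition 8.* We argue as in [14, Lemma 2]. By Theorem 2, the map $\psi\circ\mathcal A^{-1}$ is well defined and $\Lambda$-Lipschitz on $\mathcal A(\mathcal G)$. Kirszbraun's theorem extends it to all of $\mathbb C^m\cong\mathbb R^{2m}$ with the same Lipschitz constant. ∎
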